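# THE COMPLEXITY OF NONCONVEX INCREMENTAL GRADIENT METHODS WITH A FIXED CYCLIC ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that seek an $\varepsilon$-stationary point of an average of $L$ smooth, possibly nonconvex functions by visiting them in one fixed cyclic order. Let $T=M\Delta/\varepsilon^2$, where $M$ is the Lipschitz constant of the component gradients and $\Delta$ bounds the initial suboptimality. In the worst case over all dimensions, the number of cycles required is of order $1+T\min\{1,\sqrt{T/L}\}$, up to a factor $\log^{3/2}L$. A random order attains the upper bound. The lower bound applies to every randomized first-order method whose number of evaluations is bounded independently of the dimension, even if the order is chosen with full knowledge of the functions. When $T$ exceeds a constant times $L^2$, the logarithm disappears, and the incremental aggregated gradient method is optimal up to an absolute constant. In that range the lower bound extends to general message passing and to independent, identically distributed data.

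## 1. Introduction

Let $L$ sensors hold differentiable functions $f_1,\dots,f_L$, and suppose that they cooperate to

$$\text{minimize}\quad f(x)=\frac1L\sum_{l=1}^L f_l(x),\qquad x\in\mathbb R^p. \tag{1.1}$$

Each $\nabla f_l$ is $M$-Lipschitz, $f(0)-\inf f\le\Delta$, and no convexity is assumed. The goal is an *$\varepsilon$-stationary* point, one with $\|\nabla f(x)\|\le\varepsilon$. We write $T=M\Delta/\varepsilon^2$.

Blatt, Hero, and Gauchman [2] proposed the incremental aggregated gradient (IAG) method for this problem. The sensors form a ring in some order $\pi$, extended periodically, and pass along the iteration

$$x^{k+1}=x^k-\mu d^k,\qquad d^k=\frac1L\sum_{j=0}^{L-1}\nabla f_{\pi(k-j)}(x^{k-j}). \tag{1.2}$$

The method needs $O(1+T)$ cycles, as does the ordinary gradient method.

Independent sampling of the components, combined with aggregation [9], later led to much better bounds. For (1.1), $O(L+\sqrt L\,T)$ evaluations suffice [6], and this is optimal [15]. It is the work of only $1+T/\sqrt L$ cycles. A ring cannot sample independently, because it has a single order. However, that order need not be adversarial. The data may be shuffled once, they may be independent measurements, or they may be placed deliberately. We ask how much of the factor $\sqrt L$ a good fixed order can recover.

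The answer is governed by

$$\Phi=1+T\min\{1,\sqrt{T/L}\}. \tag{1.3}$$

Throughout, $c$ and $C$ denote positive absolute constants. The lower bounds below hold in sufficiently high dimension, for randomized first-order methods whose number of evaluations is bounded independently of the dimension.

- **(a)** With a uniformly random order, $O(\Phi)$ cycles suffice (Propositions 2.2 and 2.3).
- **(b)** At least $c\Phi/\log^{3/2}L$ cycles are necessary, even if the order is selected after inspecting the functions (Proposition 4.3).
- **(c)** If $T\ge CL^2$, then $cT$ cycles are necessary. Thus no method and no fixed order improves on IAG by more than a constant factor (Proposition 4.2).
- **(d)** If $T\ge CL^2$, information must travel back and forth $cT$ times between *every* two disjoint sets of at least $L/4$ sensors, whatever the communication pattern. A version of this holds for independent, identically distributed data (Propositions 4.2 and 5.1).

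When the order is known before the functions are chosen, a bound of $cT$ cycles is easy. One gives alternate links of the chain function of [3] to the two halves of the ring, following the idea of [1]. Lower bounds for deterministic methods [5, 19] likewise fit the functions to the order. These constructions give no such bound after a shuffle.

For shuffled orders, the variance-reduced methods of [11, 12] use $O(LT)$ evaluations, and [12] raises the gap to the lower bounds as an open question. Earlier lower bounds that are specific to shuffling concern particular algorithms; see [17] and the overview in [20, §8]. For least squares, a single shuffle is known to help [18].

Our argument starts by placing side by side one chain for each way of splitting the sensors. This is not yet a hard instance, since a method can make the gradient small while ignoring the few chains that are slow for its order. We therefore require the iterate to list finished chains before it can continue. The function then presents new chains, with less weight on those listed. An ignored chain gains weight until it must be finished. This is the reweighting used in boosting and the weighted majority algorithm [7, 10]. The main work is to carry it out inside one fixed smooth function, at the cost of only a constant factor.

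Several other ingredients are borrowed. Random rotations and the treatment of unbounded queries come from [3, 19]. Majority gates on expanders come from fault-tolerant computation [16]. Spreading a weak signal over many components, as we do in §4.2, is related to [15].

## 2. Convergence Analysis

We take $L\ge16$ and make two assumptions.

**Assumption 1.** $\|\nabla f_l(x)-\nabla f_l(x')\|\le M\|x-x'\|$ for all $l,x,x'$.

**Assumption 2.** $f(0)-\inf f\le\Delta$.

The upper bounds produce a random iterate $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/2$ gives an $\varepsilon$-stationary point with probability at least $3/4$.

**Lemma 2.1.** *Perform $J$ steps $x^{k+1}=x^k-\mu d^k$ from the origin, with $\mu M\le1/2$, and put $h^k=d^k-\nabla f(x^k)$. If $\sum_k\mathbb E\|h^k\|^2\le\frac12\sum_k\mathbb E\|d^k\|^2$, then a uniformly chosen one of the $J$ points $x^k$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta/(\mu J)$.*

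*Proof.* Assumption 1 gives

$$f(x^{k+1})\le f(x^k)-\frac\mu2\left[\|\nabla f(x^k)\|^2+(1-\mu M)\|d^k\|^2-\|h^k\|^2\right].$$

Take expectations, sum, and use Assumption 2. ∎

### 2.1. Case I: Arbitrary Order

The following estimate is standard. Its error bound is the one used in [2].

**Proposition 2.2.** *Under Assumptions 1 and 2, IAG with any order, $x^1=\dots=x^L=0$, and $\mu=1/(LM)$ achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ within $1+\lceil2T\rceil$ cycles.*

*Proof.* Set $d^k=0$ for $k<L$. For $k\ge L$,

$$\|h^k\|\le\frac ML\sum_{j=1}^{L-1}\|x^k-x^{k-j}\|\le\sum_{i=1}^{L-1}\frac{L-i}{L^2}\|d^{k-i}\|.$$

The coefficients sum to less than $1/2$, so $\sum\|h^k\|^2\le\frac14\sum\|d^k\|^2$. Apply Lemma 2.1 with $J=L\lceil2T\rceil$. ∎

### 2.2. Case II: Random Order

For moderate $T$, the randomness of one shuffle can be spent a little at a time. We use the recursive estimator of [14], on a new short arc of the ring in each stage.

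**Proposition 2.3.** *Under Assumptions 1 and 2, if $T\le L/20$ and $\pi$ is uniformly random, then $O(1+T^{3/2}/\sqrt L)$ cycles, with at most two evaluations per visit, achieve $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.*

*Proof.* Put

$$s=\left\lfloor\min\{(L/2)^{1/3},\,(L/(20T))^{1/2}\}\right\rfloor,\qquad N=\lceil10T/s\rceil,\qquad \mu=\frac1{5sM}.$$

Then $s\ge1$ and $Ns^3\le10Ts^2+s^3\le L$. Start at $x^0=0$. For $0\le k<Ns^2$, take $d^k=\nabla f(x^k)$ if $s^2$ divides $k$, and otherwise

$$d^k=d^{k-1}+\nabla f_{\pi(k)}(x^k)-\nabla f_{\pi(k)}(x^{k-1}).$$

Each stage of $s^2$ steps takes two cycles, one of them for the exact gradient.

The point $x^k$ is determined by $\pi(1),\dots,\pi(k-1)$. Given these, the law of $\pi(k)$ is within $(k-1)/L\le1/s$ of uniform in total variation. Inside a stage, $h^k-h^{k-1}$ therefore has conditional mean of norm at most $2M\mu\|d^{k-1}\|/s$. Its conditional variance is at most $M^2\mu^2\|d^{k-1}\|^2$.

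Each stage begins with $h^k=0$. Separating the martingale part from the conditional means gives

$$\mathbb E\|h^k\|^2\le2(1+4)M^2\mu^2\sum_{j\text{ in the stage}}\mathbb E\|d^j\|^2 .$$

Since $10s^2M^2\mu^2<1/2$, Lemma 2.1 applies and yields the bound $10M\Delta/(sN)\le\varepsilon^2$. Finally, $N=O(1+T/L^{1/3}+T^{3/2}/\sqrt L)$, and the middle term is the $2/3$ power of the last. ∎

## 3. Implementation of Adaptive Tests by Smooth Functions

We first specify the methods covered by the lower bounds. Query $k$ returns $f_{l_k}(x^k)$ and $\nabla f_{l_k}(x^k)$. The output of a method is counted as a query.

A *schedule with budget $K$* consists of:

- a list of at most $K$ sensors $l_1,l_2,\dots$;
- a partial order $\prec$ on the queries, consistent with their numbering;
- at most $K$ bits of advice.

A *method with budget $K$* computes $x^k$ as a measurable function of a random seed, the schedule, and the replies to queries $j\prec k$. The schedule may be selected by any measurable rule, which may inspect both the seed and the functions. In particular, adaptive selection is allowed.

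A method is *cyclic* if its list splits into consecutive pieces, the *cycles*, along each of which $\pi^{-1}(l_k)$ is nondecreasing, for one permutation $\pi$. It may skip sensors, make many queries per visit, and remember all replies.

We say that a statement holds *on a hard instance* if the following is true. For every $K$, every sufficiently large $p$, and every method on $\mathbb R^p$ with budget $K$, there are functions satisfying Assumptions 1 and 2 for which the statement holds with probability at least $0.9$.

### 3.1. Tests

Fix $\sigma\in(0,1]$. A *test* consists of $b\in\{1,4,16,\dots\}$ *tasks*, all of one of the following two kinds.

- A *tour* of length $m\ge1$ is a list $(A_1,\dots,A_m)$ of sets of sensors with $\sigma L/32\le|A_j|\le\sigma L$. It is performed by queries $k_1\preceq\dots\preceq k_m$ with $l_{k_j}\in A_j$.
- A *poll* is a set $A$ with $\sigma L/(32\sqrt b)\le|A|\le\sigma L/\sqrt b$. It is performed *with name* $l\in A$ by a query to sensor $l$. Its length is defined as $m=\lceil\log_2L\rceil+1$. The polls of one test must be disjoint.

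The *size* of a test is $1+\log_4b$ plus the largest length of a task. An *answer* is a set of more than $b/4$ tasks, with a name for each poll in the set.

A *strategy with $N$ rounds* assigns the next test to every sequence, or *history*, of fewer than $N$ successive answers. Every query *completes* the empty history. Query $k$ completes $(a_1,\dots,a_t)$ if each task of $a_t$ is performed, with its name if it is a poll, by queries that are $\preceq k$ and complete $(a_1,\dots,a_{t-1})$.

Fix a strategy whose tests have size at most $D$. We construct functions for which finding a stationary point requires completing $N$ rounds.

### 3.2. One Test

We use the Margulis–Gabber–Galil theorem [8, Theorem 8.2]. For each positive integer $s$, it provides an 8-regular multigraph on $s^2$ vertices whose adjacency matrix has norm at most $5\sqrt2$ on the vectors orthogonal to the constants.

**Lemma 3.1.** *There is an absolute constant $\nu$ with the following property. For each $i\ge0$, one can wire $4^{i+1}$ inputs to $4^i$ gates so that each gate has $\nu$ wires and each input has at most $\nu$. Moreover, if $Z$ contains at most a quarter of the inputs, then at most an eighth of the gates have $\nu/2$ or more wires from $Z$.*

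*Proof.* A fixed power of the graph on $4^{i+1}$ vertices is $\nu$-regular, and its normalized adjacency matrix $G$ has norm at most $1/12$ off the constants. Use any $4^i$ vertices as gates. With $\beta=|Z|/4^{i+1}\le1/4$, we have $\|G\mathbf 1_Z-\beta\mathbf 1\|^2\le4^i/144$. Hence at most $4^i/9$ entries of $G\mathbf 1_Z$ reach $1/2$. ∎

A *block* is a coordinate space with a radius $r$ and an inner product

$$\langle\xi,\xi'\rangle_\gamma=\sum_\alpha\xi_\alpha\xi'_\alpha+\gamma\Big(\sum_\alpha\xi_\alpha\Big)\Big(\sum_\alpha\xi'_\alpha\Big),$$

where $\gamma=0$ unless stated otherwise. Different blocks are orthogonal. Norms, gradients, and projections refer to this inner product. The coordinate vectors are $e_\alpha$, and $v\ge0$ means that all coordinates of $v$ are nonnegative. Two nonnegative vectors have a nonnegative inner product.

To a test we associate blocks, a common polynomial $\Theta$, and a polynomial $\Theta_l$ for each sensor.

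*Tours.* A tour has scalar blocks $\xi_0,\dots,\xi_m$ of radius $r=b^{-1/2}$. It contributes $r\xi_0$ to $\Theta$. It contributes $\xi_{j-1}\xi_j$ to $\Theta_l$ for each $l\in A_j$.

*Polls.* A poll has blocks $\xi_0,\dots,\xi_m\in\mathbb R^A$ of radius $r=b^{-1/2}$, with $\gamma_j=2^{-j}$ for $j<m$ and $\gamma_m=0$. It contributes $\langle e_l,\xi_0\rangle_1$ to $\Theta_l$ for each $l\in A$, and $\sum_{j=1}^m\langle\xi_{j-1},\xi_j\rangle_{\gamma_j}$ to $\Theta$. Since $\gamma_{m-1}\le1/L$,

$$\|\xi\|_{\gamma_j}\le\|\xi\|_{\gamma_{j-1}}\le\sqrt2\,\|\xi\|_{\gamma_j},\qquad1\le j\le m. \tag{3.1}$$

In the first block the sensors push in correlated directions, so averaging preserves their effect. In the last block their directions are orthogonal, so a coordinate can serve as a name.

*Gates.* The last blocks of the $b$ tasks form layer 0. For $1\le i\le\log_4b$, layer $i$ has $b/4^i$ blocks of radius $r=2^i/\sqrt b$, wired to layer $i-1$ by Lemma 3.1. A coordinate of a gate is a tuple $\alpha=(I,(\alpha_j)_{j\in I})$. Here $I$ is a set of more than $\nu/2$ of its wires, and $\alpha_j$ is a coordinate of the input block on wire $j$. The gate contributes

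$$r\sum_\alpha\xi_\alpha\prod_{j\in I}\frac{2\xi_{\alpha_j}}r \tag{3.2}$$

to $\Theta$. The single block of the last layer has radius 1 and is called the *output*.

Unfolding an output coordinate leads to coordinates of more than $b/4$ tasks. Otherwise Lemma 3.1 would show, layer by layer, that at most a quarter of the blocks of each layer occur in the unfolding, which is false for the last layer. So each output coordinate determines an answer. If several names occur for one poll, we fix one of them.

Let $X$ be the set of $\xi\ge0$ in which each block has norm at most its radius. A block is *full* if equality holds. The squared radii sum to at most $D$, so $\|\xi\|^2\le D$ on $X$.

Put $\bar\Theta=(\sigma L)^{-1}\sum_l\Theta_l$. The polynomials $\Theta,\Theta_l,\bar\Theta$ have nonnegative coefficients and vanish at 0. Their gradients at 0 and their Hessians on $X$ have norm at most $C$. For the tasks, this follows from (3.1), the bounds on the set sizes, and the disjointness of the polls. For the gates, (3.2) is $r^2$ times a sum of at most $2^\nu$ multilinear forms of norm 1 in the blocks divided by their radii. Each block occurs in at most $\nu+1$ gate terms.

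**Lemma 3.2.** *If $\xi\in X$ and the output is not full, there is a unit vector $v\ge0$, supported on blocks that are not full, with $\langle\nabla(\Theta+\bar\Theta)(\xi),v\rangle\ge1/100$.*

*Proof.* Call a block of radius $r$ *faulty* if it is not full and contains a nonnegative unit direction in which the derivative is at least $r/32$. Every term has a nonnegative derivative in such a direction, so it is enough to examine one term at a time.

The first block of a task that is not full is faulty. For a tour, its derivative is at least $r$ if it is $\xi_0$, and at least $r|A_j|/(\sigma L)$ if it is $\xi_j$. For block 0 of a poll, the direction of $\mathbf 1_A$ gives at least $|A|/(\sigma L)$. For a later block, the direction of $\xi_{j-1}$ gives at least $r/\sqrt2$, by (3.1).

A gate with more than $\nu/2$ wires from full blocks is full or faulty. Indeed, the tensor product of these normalized inputs is a unit direction with derivative at least $r$.

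Suppose that the faulty blocks satisfy $\sum r^2<1/8$. Then fewer than an eighth of the blocks of layer 0 are not full. Each layer has $\sum r^2=1$, so Lemma 3.1 shows inductively that at most $1/8+1/8$ of each layer is not full. The output would then be full.

Hence $\sum r^2\ge1/8$. Add the directions of the faulty blocks with weights $r$ and normalize. The derivative is at least $1/(32\sqrt8)>1/100$. ∎

### 3.3. The Whole Strategy

Build a finite tree of depth $N$ whose root has the empty history. A vertex $P$ of depth less than $N$ carries its own copy $X^P,\Theta^P,\Theta_l^P$ of the construction for the test assigned to its history. It has a child $P\alpha$ for each output coordinate $\alpha$. The history of $P\alpha$ is that of $P$ followed by the answer that $\alpha$ determines.

Give every vertex an additional scalar coordinate $y_P$, and put $u_P=y_P/\sqrt D$. Let $E$ be the orthogonal sum of all these spaces. Write $w_P$ for the part of $w\in E$ in the blocks of $P$. Define the compact convex set

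$$W=\Big\{w:\ y\ge0,\quad \sum_{P\text{ of depth }t}y_P^2\le D\ \ (0\le t\le N),\quad w_P\in u_PX^P\Big\}.$$

With sums over the vertices that are not leaves, put

$$\Psi(w)=y_{\rm root}+\sum_P\Big[u_P^2\,\Theta^P(w_P/u_P)+C_1y_P^2+\sum_{\alpha\text{ in the output}}w_{P,\alpha}\,y_{P\alpha}\Big],$$

$$\tfrac12\langle w,Q_lw\rangle=\sum_Pu_P^2\,\Theta_l^P(w_P/u_P),\qquad Q=\frac1{\sigma L}\sum_lQ_l .$$

The first term in the bracket is 0 when $u_P=0$. Each $\Theta_l^P$ has degree at most two, so the second formula defines a self-adjoint operator $Q_l$ on all of $E$. By inspection, $Q_l$ maps nonnegative vectors to nonnegative vectors.

**Lemma 3.3.** *For suitable absolute constants $C_1$ and $C_0$:*

*(i) $\nabla\Psi$ is $C_0$-Lipschitz on $W$, and $\|Q_l\|,\|Q\|\le C_0$. On $W$ we have $\Psi(w)+C_0\|w\|^2\le CND$.*

*(ii) If $w\in W$ and $y_P=0$ at every leaf, there is a nonzero feasible direction $v\ge0$ at $w$ with $\langle\nabla\Psi(w)+Qw,v\rangle\ge\|v\|/150$.*

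*Proof.* On $X^P$ we have $\|\xi\|\le\sqrt D$, $\|\nabla\Theta\|\le C\sqrt D$, and $0\le\Theta\le CD$. For $u>0$ and $\xi=w_P/u$, the second derivative of $u^2\Theta(w_P/u)$ in a direction $(\dot y,\dot w)$ is

$$2\dot u^2\Theta(\xi)+2\dot u\langle\nabla\Theta(\xi),\zeta\rangle+\langle\zeta,\nabla^2\Theta(\xi)\zeta\rangle,\qquad\dot u=\dot y/\sqrt D,\quad\zeta=\dot w-\dot u\xi .$$

Its absolute value is at most $C(\dot y^2+\|\dot w\|^2)$. The gradient of the same term has norm at most $Cy_P$, so it extends by zero to $u=0$ and is Lipschitz.

These terms involve disjoint variables for different $P$. The remaining terms of $\Psi$ are linear or quadratic with bounded Hessian. The bounds on $Q_l$ and $Q$ follow from those on $\Theta_l$ and $\bar\Theta$. Together with $\|w\|^2\le(2N+1)D$, this proves (i).

Choose $C_1$ so that the first two terms of each bracket together are nondecreasing in $y_P$. Then all partial derivatives of $\Psi$ are nonnegative on $W$.

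For (ii), let $t$ be the first depth at which $\sum y_P^2<D$. Increasing coordinates $y_P$ of this depth is feasible. If $t=0$, increase $y_{\rm root}$. Otherwise $\sum u_P^2=1$ at depth $t-1$. Divide the vertices of that depth with $u_P>0$ according to whether the output of $w_P/u_P$ is full.

If those with full output have $\sum u_P^2\ge1/2$, give $v$ the entry $w_{P,\alpha}$ at each $y_{P\alpha}$ of depth $t$. The derivative is at least $\|v\|^2$.

Otherwise take $v=\sum u_Pv_P$ over the vertices whose output is not full, with $v_P$ from Lemma 3.2. The derivative is at least $\|v\|^2/100$. In both cases $\|v\|\ge1/\sqrt2$. ∎

We remove the constraint by a Moreau envelope. For $z\in E$, let

$$F(z)=\min_{w\in W}\{C_0\|z-w\|^2-\Psi(w)\},\qquad\varphi_l(z)=\sigma F(z)-\tfrac12\langle z,Q_lz\rangle. \tag{3.3}$$

The minimized function is $C_0$-strongly convex. Its minimizer $w(z)$ is therefore 2-Lipschitz, $\nabla F(z)=2C_0(z-w(z))$, and $\nabla\varphi_l$ is $7C_0$-Lipschitz.

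The average of the $\varphi_l$ is $\varphi(z)=\sigma[F(z)-\frac12\langle z,Qz\rangle]$. Since $\frac12\langle z,Qz\rangle\le C_0\|z-w\|^2+C_0\|w\|^2$, Lemma 3.3(i) gives

$$\varphi(0)\le0,\qquad\inf\varphi\ge-C\sigma ND. \tag{3.4}$$

Next we describe which coordinates a sensor can reveal. The table lists the *prerequisites* of each coordinate and the sensors to which it is *open*.

| Coordinate | Prerequisites | Open to |
|---|---|---|
| $y_{\rm root}$ | none | all |
| $y_{P\alpha}$ | output coordinate $\alpha$ of $P$ | all |
| $\xi_0$ in a tour of $P$ | $y_P$ | all |
| $\xi_j$ in a tour, $j\ge1$ | $\xi_{j-1}$ | $A_j$ |
| entry $l$ of $\xi_0$ in a poll of $P$ | $y_P$ | sensor $l$ |
| entry $l$ of $\xi_j$ in a poll, $j\ge1$ | entry $l$ of $\xi_{j-1}$ | all |
| gate coordinate $(I,(\alpha_j))$ | all the $\alpha_j$ | all |

A set $\mathcal V$ of coordinates is *closed for $l$* if it contains the prerequisites of its members, and also every coordinate open to $l$ whose prerequisites it contains. Write $V$ for its span.

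**Lemma 3.4.** *If $\mathcal V$ is closed for $l$ and $z\in V$, then $w(z)\in V$ and $\nabla\varphi_l(z)\in V$.*

*Proof.* The table gives $Q_lV\subset V$. It remains to prove $w(z)\in V$.

First, for $w\in W\cap V$, the coordinates of $\nabla\Psi(w)$ outside $\mathcal V$ are nonpositive. If $y_P=0$, the first two terms of its bracket have zero gradient. Apart from $C_1y_P^2$ and the links inside polls, every term is a multiple of a coordinate open to all, times its prerequisites and possibly a power of $y_P$. By closedness its derivatives outside $\mathcal V$ vanish.

A poll link $\langle\xi_{j-1},\xi_j\rangle_{\gamma_j}$ has gradient $\xi_{j-1}$ in block $j$. In block $j-1$ its gradient is

$$\xi_j-\theta\mathbf 1,\qquad\theta=\frac{(\gamma_{j-1}-\gamma_j)\sum_\alpha\xi_{j,\alpha}}{1+\gamma_{j-1}|A|}\ge0.$$

Both vectors are nonpositive outside $\mathcal V$.

Second, if $v$ is nonpositive outside $\mathcal V$, then its projection onto $W$ lies in $V$. If $y_P\notin\mathcal V$, no coordinate of $P$ is in $\mathcal V$. Replacing a nonzero $(y_P,w_P)$ by zero then preserves feasibility and reduces the distance to $v$.

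Given the values $y_P$, each block of the projection is the projection of that block of $v$ onto the intersection of the nonnegative cone with a centered ball. It is therefore a nonnegative multiple of the projection $\lambda$ onto the cone. The optimality conditions for $\lambda$ are

$$\lambda_\alpha=(v_\alpha-\theta)_+,\qquad\theta=\gamma\sum_\alpha(\lambda_\alpha-v_\alpha).$$

If $\theta<0$, then $\lambda_\alpha>v_\alpha$ for all $\alpha$, which contradicts the formula for $\theta$. Thus $\theta\ge0$, and $\lambda$ vanishes outside $\mathcal V$.

Now let $w^\circ$ be the minimizer in (3.3) over $W\cap V$. It is the projection of $v=z+\nabla\Psi(w^\circ)/(2C_0)$ onto $W\cap V$. By the two observations, it is also the projection of $v$ onto $W$. This is the optimality condition over $W$, so $w^\circ=w(z)$. ∎

**Lemma 3.5.** *If $\mathcal V$ is closed for some sensor and contains no leaf coordinate $y_P$, then $\|\nabla\varphi(z)\|\ge\sigma/300$ for all $z\in V$.*

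*Proof.* By Lemma 3.4, Lemma 3.3(ii) applies to $w=w(z)$. Let $v$ be the resulting direction. Put $\zeta=\nabla\varphi(z)/\sigma=2C_0(z-w)-Qz$ and $S=(I-Q/(2C_0))^{-1}$. Then $\|S\|\le2$ and

$$2C_0(z-w)=QSw+S\zeta .$$

The Neumann series for $S$ shows that $QSw-Qw\ge0$. Optimality of $w$ gives

$$0\ge\langle\nabla\Psi(w)+2C_0(z-w),v\rangle\ge\|v\|/150-2\|\zeta\|\,\|v\|.\qquad∎$$

### 3.4. General Methods

**Proposition 3.6.** *Suppose a strategy has $N$ rounds and tests of size at most $D$, and $T\ge CND/\sigma$. Then, on a hard instance, every query at an $\varepsilon$-stationary point completes a history of $N$ answers.*

*Proof.* We make Lemma 3.4 insensitive to small errors and then hide $E$ by a random rotation.

*Step 1: small errors.* Put $\Lambda=8C_0$ and $H_l(z)=\frac\Lambda2\|z\|^2-\varphi_l(z)$. This function is convex with a $2\Lambda$-Lipschitz gradient. So is its infimal convolution

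$$H_l^\tau(z)=\min\{H_l(z+\eta):\ |\langle\eta,e_\alpha\rangle|\le\tau\text{ for all }\alpha\}.$$

For a minimizer $\eta$ we have $\nabla H_l^\tau(z)=\nabla H_l(z+\eta)$. Hence $\nabla H_l^\tau\to\nabla H_l$ uniformly as $\tau\to0$.

Let $\mathcal V$ be closed for $l$, let $\Pi$ be the orthogonal projection onto $V$, and put $\delta=\tau/(2L+2)$. We claim that

$$H_l^\tau(z)=H_l^\tau(\Pi z)\quad\text{whenever }\|z-\Pi z\|<\delta. \tag{3.5}$$

Let $h$ be the minimum of $H_l(\Pi z+\eta)$ over $\eta\in V$ satisfying the constraints indexed by $\mathcal V$. Convexity and Lemma 3.4 give $H_l\ge H_l\circ\Pi$, so $H_l^\tau(z)\ge h$.

Conversely, let $\eta$ attain $h$. Consider a block with $i$ coordinates in $\mathcal V$, and let $a$ be the sum of the entries of $\eta$ in it. Adding the $i$ constraints gives $(1+\gamma i)|a|\le i\tau$. Since $\gamma i\le L$, the other coordinates of this block satisfy

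$$|\langle\eta,e_\alpha\rangle|=\gamma|a|\le\tau L/(L+1).$$

As $\|e_\alpha\|\le\sqrt2$, the vector $\eta-(z-\Pi z)$ satisfies all the constraints. Thus $H_l^\tau(z)=h$, which depends only on $\Pi z$. This proves (3.5).

*Step 2: the functions.* Fix a smooth, concave, nondecreasing $\psi$ with $\psi(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$. Put $\rho(x)=R\psi(\|x\|/R)\,x/\|x\|$, with $\rho(0)=0$. Then $\|\rho(x)\|\le\min\{\|x\|,2R\}$. The Jacobian of $\rho$ has norm at most 1 and is $(C/R)$-Lipschitz. For a linear isometry $U:E\to\mathbb R^p$, define

$$g_l(x)=\tfrac\Lambda2\|x\|^2-H_l^\tau(U^*\rho(x)),\qquad g=\frac1L\sum_lg_l .$$

For small $\tau$, and then large $R$, both independent of $p$ and $U$, the following hold.

1. Each $\nabla g_l$ is $C$-Lipschitz.
2. $g(0)-\inf g\le C\sigma ND$.
3. If $z=U^*\rho(x)$ is within $\delta$ of a space $V$ as in Lemma 3.5, then $\|\nabla g(x)\|\ge\sigma/600$.

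Property 1 holds because $\|\nabla H_l^\tau\|\le CR$ on the ball of radius $2R$. Property 2 follows from (3.4), since $g(x)\ge\varphi(U^*\rho(x))$ and $g(0)\to\varphi(0)$ as $\tau\to0$.

For property 3 with $\|x\|\le R$, the vector $U^*\nabla g(x)$ differs from $\nabla\varphi(\Pi z)$ by an amount that tends to zero uniformly with $\tau$. So Lemma 3.5 applies.

For $\|x\|>R$, note that the average of the $\nabla H_l(z)$ is

$$[\Lambda I-\sigma(2C_0I-Q)]z+2\sigma C_0w(z).$$

The operator in brackets has norm at most $\Lambda-\sigma C_0$, and $W$ is bounded. Hence $\|\nabla g(x)\|\ge\sigma C_0\|x\|-B$ for some $B$ independent of $R$, $p$, and $U$. Taking $R$ large finishes the proof of property 3.

*Step 3: the rotation.* Choose $U$ uniformly at random, and fix a schedule. Let $\mathcal V_k$ be the smallest set that is closed for $l_k$ and contains $\mathcal V_j$ for all $j\prec k$. Let $\Pi_k$ project onto its span.

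Run the method with modified replies, using $H_{l_k}^\tau\circ\Pi_k$ in place of $H_{l_k}^\tau$ at query $k$. By induction, $x^k$ depends only on the seed and $U\Pi_k$. Given these, $U$ maps each unit vector orthogonal to $V_k$ to a uniform unit vector orthogonal to $UV_k$. Therefore

$$\mathbb E\|(I-\Pi_k)U^*\rho(x^k)\|^2\le\frac{4R^2\dim E}{p-\dim E}.$$

There are finitely many schedules with budget $K$. For large $p$, Markov's inequality shows that, with probability at least $0.9$, all these norms are below $\delta$ for all schedules simultaneously. Fix a $U$ for which this event has probability at least $0.9$ over the seed.

On this event, (3.5) shows that the modified and true runs coincide, whichever schedule is selected. By property 3, $\|\nabla g(x^k)\|<\sigma/600$ then implies that $\mathcal V_k$ contains a leaf coordinate.

*Step 4: histories.* We show by induction on the depth that $y_P\in\mathcal V_k$ implies that $k$ completes the history of $P$. Any coordinate in $\mathcal V_k$ belongs to $\mathcal V_j$ for some $j\preceq k$ to whose sensor it is open.

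If $y_{P\alpha}\in\mathcal V_k$, then $\mathcal V_k$ contains the whole unfolding of $\alpha$. Apply the preceding observation to the first coordinate of each named sensor in a poll, and backwards along each tour. This gives queries $\preceq k$ that perform every task of the answer. Their sets $\mathcal V_j$ contain $y_P$, so the induction hypothesis applies to them.

Finally, take $f_l(x)=(M\lambda^2/C)\,g_l(x/\lambda)$, where $C$ is the constant in property 1 and $\lambda=1200C\varepsilon/(\sigma M)$. The argument above applies to the correspondingly rescaled method. Assumption 1 holds, and the gradient threshold becomes $2\varepsilon$. The initial gap is $O(\varepsilon^2ND/(\sigma M))$, which is at most $\Delta$ by the hypothesis on $T$. ∎

## 4. Lower Bounds

It remains to design strategies. Both use the weighted majority argument [10].

**Lemma 4.1.** *Consider at most $4^q$ counters that start at zero, and give a counter of value $a$ the weight $2^{-a}$. Suppose that in each of $N\ge44q$ rounds, counters holding at least an eighth of the total weight increase by one. Then every counter ends at a value of at least $N/22$.*

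*Proof.* Each round multiplies the total weight by at most $15/16$. Thus every final value satisfies $2^{-a}\le4^q(15/16)^N$, and $a\ge N/11-2q\ge N/22$. ∎

### 4.1. Case I: High Accuracy

**Proposition 4.2.** *Let $T\ge CL^2$. On a hard instance, the following holds for every query $k$ at an $\varepsilon$-stationary point. For every two sets $B_0,B_1$ of at least $L/4$ sensors, there are queries $k_1\preceq\dots\preceq k_m\preceq k$, with $m\ge cT$, whose sensors lie alternately in $B_0$ and $B_1$. In particular, a cyclic method needs at least $cT/2$ cycles, however its order is chosen.*

*Proof.* Take $\sigma=1$. Keep a counter for each of the at most $4^L$ pairs $(B_0,B_1)$, and associate with the pair the tour $(B_0,B_1,\dots,B_0,B_1)$ of length $2L$.

Every test has $b=4^{L+2}$ tasks. A pair that holds a fraction $\omega$ of the current weight receives at most $b\omega+1$ copies of its tour; round up and discard the surplus. After an answer, increase the counter of each pair represented in it.

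An answer has more than $b/4$ tasks. The pairs represented therefore hold more than $1/4-4^L/b>1/8$ of the weight.

The tests have size $D=3L+3$. Proposition 3.6 permits a number of rounds $N$ of order $T/L$, and $N\ge44L$ if $C$ is large. By Lemma 4.1, in every history of length $N$, every pair is represented in at least $N/22$ answers.

Let query $k$ complete such a history, and fix a pair. Choose a task of the last answer, taking the tour of this pair if it is present. The task is performed by a chain of queries $\preceq k$ that complete the preceding history. Repeat from the first query of this chain, and continue down to the empty history. The tours of the fixed pair together give an alternating chain of length at least $2LN/22\ge cT$.

For a cyclic method, let $B_0$ and $B_1$ be the first and second halves of its order. A cycle contains at most two terms of the alternating chain. ∎

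### 4.2. Case II: Arbitrary Accuracy

For smaller $T$ there is no room for a test that contains every pair. Instead we use polls to collect groups of sensors that were visited close together in time, and then force alternation between these groups.

**Proposition 4.3.** *On a hard instance, a cyclic method needs at least*

$$c\min\left\{\frac T{\log L},\ \frac{T^{3/2}}{\sqrt L\,\log^{3/2}L}\right\}$$

*cycles to query an $\varepsilon$-stationary point, however its order is chosen.*

*Proof.* Let $s$ be a power of two, to be chosen below, and put

$$\sigma=1/s,\qquad b=s^2,\qquad b'=\lceil b/4\rceil,\qquad q=\lfloor L/(2sb')\rfloor .$$

Assume for now that $q\ge8$. Then $L\ge4b$ and $\sigma L/4\le qb'\le\sigma L/2$. The strategy has two phases.

The first phase has $q$ rounds and produces disjoint groups $G_1,\dots,G_q$. Round $t$ presents $b$ disjoint polls of size $\lfloor L/(2b)\rfloor$ that avoid the earlier groups. The group $G_t$ consists of $b'$ of the names in the answer.

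The second phase has $N'\ge44q$ rounds. Keep a counter for each pair $(I_0,I_1)$ of disjoint subsets of $\{1,\dots,q\}$ with at least $q/4$ elements each. When the counter has value $a$, its *target* is $I_{a\bmod2}$. Call $j$ *allowed* if the counters whose targets contain $j$ hold at least an eighth of the weight. This fraction averages at least $1/4$ over $j$, so at least $q/8$ indices are allowed.

Present a single poll, the union of the allowed groups. Its size lies between $\sigma L/32$ and $\sigma L$, as required. If the name belongs to $G_j$, increase every counter whose target contains $j$. By Lemma 4.1, every counter ends at $N'/22$ or more.

Suppose that a full history is completed within $n$ cycles. Let $k_t$ be the first query that completes its first $t$ answers. All sensors named in answer $t$ are queried in the interval $[k_{t-1},k_t]$.

Cut the order into an initial and a final part, so that exactly $\lceil q/2\rceil$ groups lie wholly in the initial part. This is possible because the groups are disjoint. The queries switch between the two parts fewer than $2n$ times. A group that meets both parts requires a switch within its own interval, so there are fewer than $2n$ such groups. There are none if $s=1$.

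Consequently, if $s=1$ or $n\le q/16$, each part wholly contains at least $q/4$ groups. The counter of this pair of index sets shows that the names of the second phase contain a subsequence of length at least $N'/22$ that alternates between the parts. Thus

$$n\ge N'/44\quad\text{if }s=1\text{ or }n\le q/16. \tag{4.1}$$

All tests have size $O(\log L)$. Proposition 3.6 therefore applies when $(q+N')s\le T'$, where $T'=T/(C\log L)$.

If $T'\ge45L$, take $s=1$ and $N'=\lfloor T'\rfloor-q$. Then $q\ge8$, and (4.1) gives $n\ge cT'$.

If $T'<45L$, let $s$ be the least power of two with $s^2\ge90L/T'$, and take $N'=44q$. Then

$$45qs\le90L/s^2\le T',\qquad q+1\ge L/(2s^3)\ge c\,T'^{3/2}/\sqrt L .$$

If $q<8$, the claimed bound is below one for small $c$, and there is nothing to prove. Otherwise (4.1) rules out $n\le q/16$. ∎

At least one cycle is always needed. Hence Propositions 2.2, 2.3, and 4.3 place the optimal number of cycles between $c\Phi/\log^{3/2}L$ and $C\Phi$.

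## 5. Application to Wireless Sensor Networks

A message-passing protocol is a method in the sense of §3, provided that its numbers of evaluations and time slots are bounded independently of $p$. Put $j\prec k$ when the reply to query $j$ can reach query $k$ through local memory and messages, and record the pattern of transmissions in the advice. The messages may have any length. Throughout this section, $T\ge CL^2$.

### 5.1. Placement of the Data

Proposition 4.2 concerns all pairs of large sets at once. It therefore holds for every assignment of the functions to locations, including the best one.

On a ring, two opposite arcs of $\lceil L/4\rceil$ sensors are at least $L/8$ hops apart. Every protocol thus needs $cLT$ transmissions on a hard instance. This allows traffic in both directions, several tokens, and fresh randomness at each step. IAG uses $O(LT)$ transmissions, each of two vectors, so it is optimal in this larger class as well.

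On a square grid with one hop per time slot, the same argument gives $c\sqrt L\,T$ slots. The gradient method, with sums taken over a shortest-path tree, matches this.

Suppose instead that the functions are divided among machines, none of which holds more than half of them. The machines can be split into two groups with at least $L/4$ functions each. Hence $cT$ rounds of communication are needed, whether the division is random or optimized. Savings from local computation require a further hypothesis, such as the similarity of local Hessians assumed in [13].

### 5.2. Independent Measurements

The estimation problems in [2] model the data of different sensors as independent. Independence does not remove the obstruction.

**Proposition 5.1.** *Let $L$ be even and $T\ge CL^2$. For every budget, every sufficiently large $p$, and every method with that budget, there is a distribution on functions with the following property. If the sensors draw their functions independently from it, then with probability at least $0.9-e^{-cL}$:*

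*(i) Assumptions 1 and 2 hold.*

*(ii) For every query $k$ at an $\varepsilon$-stationary point and every division of the sensors into equal halves, there is a chain of at least $cT$ queries $\preceq k$ that alternates between the halves.*

*Proof.* Use the strategy of Proposition 4.2, restricted to pairs of sets with at least $L/2$ elements. Call the resulting $L$ functions *types*, and let each sensor draw a type uniformly.

The expected number of distinct types drawn is at least $0.63L$. By the bounded differences inequality, at least $0.6L$ are drawn with probability at least $1-e^{-cL}$. On this event, every set of at least $L/2$ types accounts for at least a tenth of the sensors.

The average over sensors enters §3 only through $\bar\Theta$ and $Q$. For tours with $\sigma=1$, the proofs use only that the coefficient of each product $\xi_{j-1}\xi_j$ in $\bar\Theta$ lies in $[1/32,1]$. For the sample average it lies in $[1/10,1]$, so the estimates hold uniformly over these samples. Recording the sample in the advice, we obtain Proposition 4.2 for sets of types.

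Given two halves, let $B_0$ be the types absent from the second half and $B_1$ the types absent from the first. Both sets have at least $L/2$ elements. A query of a type in $B_0$ is made in the first half, and a query of a type in $B_1$ is made in the second. This gives the required chain. ∎

**Remark 1.** The hard instances have extremely large dimension, and the constants have not been optimized. The lower bounds say nothing about fixed dimension or convex problems. The bounds on cycles do not apply when a new permutation is drawn for each cycle. For $T<CL^2$, the logarithmic gap between the upper and lower bounds remains open.
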